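# Hidden Instruments in Censored Quantile Regression with a Control Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored quantile instrumental variable (CQIV) estimator corrects for endogeneity with a control variable built from the quantile regression process. We ask how strong the instrument must be for this correction to work. With a single instrument, CQIV behaves like two-stage least squares with $K$ instruments, where $K$ is at least proportional to the number $k$ of first-stage regressors, exogenous covariates included. In a Gaussian design without trimming $K\sim k\log\log n$, and one-sided censoring halves this number. If $\mu^2$ is the concentration parameter, CQIV is consistent if and only if $\mu^2/K\to\infty$, and correct centering requires $\mu^2/K^2\to\infty$. A weighted percentile bootstrap doubles the bias. One further quantile regression gives a test that is valid at any instrument strength. With a homoskedastic second stage, it also gives an estimator that is asymptotically normal and centered as soon as $\mu\to\infty$.

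## 1. Introduction

Many empirical studies have one instrument and a long list of covariates. In a linear model this configuration is considered safe, because the bias of two-stage least squares (2SLS) grows with the number of excluded instruments and the covariates are partialled out. Adding the least squares first-stage residual as a regressor reproduces 2SLS, so it is tempting to extend this reasoning to other control variables.

Chernozhukov, Fernández-Val and Kowalski (2015, hereafter CFK) replace the residual by the conditional rank of the endogenous regressor. They estimate the rank by quantile regression and put its normal score into a censored quantile regression. We show that the linear reasoning fails for this estimator.

Once the control variable is held fixed, the endogenous regressor varies for two reasons: the instrument, and the estimation error in the control variable. The second source is endogenous. With least squares, the part of the error due to the covariates is linear in them and is absorbed in the second stage. With quantile regression, every covariate has an estimated coefficient *function*, and the second stage absorbs only one direction of its error. What remains acts as a set of irrelevant instruments. Writing $K$ for their effective number and $\rho$ for the coefficient on the control variable, we prove
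$$
\hat\beta-\beta=\rho\,\frac{K}{\mu^2+K}+O_P\Big(\frac1{\sqrt{\mu^2+K}}\Big).\tag{1.1}
$$
For instance, if $\mu=0$ and $K\to\infty$, CQIV converges in probability to the value obtained by ignoring endogeneity.

### 1.1. Literature review

The benchmarks for (1.1) are the analyses of 2SLS with weak or many instruments by Bekker (1994), Staiger and Stock (1997), and Chao and Swanson (2005). Guo and Small (2016) interpret control function estimators as 2SLS with augmented instruments. Weak identification with a control variable is studied by Han (2020) and by Frazier, Renault, Zhang and Zhao (2021), in both cases with an additive first stage. Cattaneo, Jansson and Ma (2019) find a bias in strongly identified two-step estimators when a least squares first step has on the order of $\sqrt n$ regressors.

The theory for nonadditive first stages in CFK and in Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2020) assumes strong identification, as does that of Cherodian and Tchuente (2026). Breitung, Mayer and Wied (2024) use normal scores of least squares residuals and exclude the Gaussian case, where their Jacobian is singular. Our results cover the neighborhood of the corresponding singularity.

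We borrow several ideas. The factor $\log\log n$ is the one in the quadratic distance between empirical and true normal quantiles (de Wet and Venter, 1972; Berthet and Fort, 2020). Our test adapts the inverse quantile regression of Chernozhukov and Hansen (2008). Our first-stage expansion extends that of Chernozhukov, Fernández-Val and Galichon (2010), in the spirit of work on intermediate quantiles (Chernozhukov, 2005) and many regressors (Belloni, Chernozhukov, Chetverikov and Fernández-Val, 2019). To our knowledge, the equivalence with overidentified 2SLS, the resulting thresholds, and the correction are new, even without censoring.

### 1.2. Plan of the paper

Section 2 gives the model and the results on CQIV. Section 3 develops the correction, Section 4 evaluates $K$ in the tobit design, and Section 5 concludes. All proofs are in the appendix.

## 2. CQIV with an Instrument of Arbitrary Strength

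### 2.1. The Model

Fix $u\in(0,1)$ and $\rho\in\mathbb R$. Consider
$$
Y=\max(Q+\varepsilon,\,C),\qquad Q=\beta D+W'\beta_W+\rho\eta,\qquad D=R'q(\eta).
$$
Here $R=(W',Z)'\in\mathbb R^k$ collects the covariates and a scalar instrument, and $\eta=\Phi^{-1}(V)$ is the normal score of the conditional rank $V$ of $D$. Given $A=(R,C,\eta)$, the disturbance $\varepsilon$ has $u$-quantile zero. The first stage is a linear quantile regression model with coefficient $q(t)$ at level $\Phi(t)$. Taking $C=-\infty$ removes the censoring.

### 2.2. Estimation

Let $\hat q(t)$ be a $\Phi(t)$-quantile regression coefficient of $D$ on $R$. For a cut-off $\tau$, put $z=\Phi^{-1}(1-\tau)$. The control variable of CFK is
$$
\hat\eta_i=\Phi^{-1}\Big(\tau+\int_{-z}^z1\{R_i'\hat q(t)\le D_i\}\,\phi(t)\,dt\Big).\tag{2.1}
$$
The CQIV estimator $\hat\beta$ is the coefficient on $D$ in a $u$-quantile regression of $Y$ on $(W,\hat\eta,D)$ over the observations with $\hat\chi_i=1$. The selector $\hat\chi_i$ combines a trimming indicator $T_i=T(A_i)$ with a prediction that $Q_i$ exceeds $C_i$. Its population counterpart is an indicator $\chi=\chi(A)\le T$.

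### 2.3. Regularity Conditions

The law of the data, $k$, $\tau$, $T$ and $\chi$ may change with $n$. The constant $M$ does not.

**Assumption 1 (Model).** The observations are i.i.d.

(a) $\eta\sim N(0,1)$ is independent of $(R,C)$, the first entry of $W$ is 1, $E[RR']=I_k$, and $\|R\|_2^2\le Mk$.

(b) $q$ is twice differentiable. For all $t$ and all $r$ in the support of $R$, $s(r,t):=r'\dot q(t)\in[1/M,M]$ and $|r'\ddot q(t)|\le M$.

(c) Given $A$, $\varepsilon$ has an $M$-Lipschitz density $p(\cdot\mid A)\le M$, with $p:=p(0\mid A)\ge1/M$.

**Assumption 2 (Trimming).** $\tau\le1/4$, $n\tau\to\infty$ and $k^7\le Mn\tau$. Moreover, either (a) $T=0$ whenever $|\eta|>z$, or (b) $n\tau=o(\log n)$.

Case (a) is the condition of CFK. Case (b) permits $T\equiv1$.

Let $\bar p=E[p\mid\chi=1]$ and $\omega=\chi p/\bar p$, so that $\omega=\chi$ under homoskedasticity. For functions of $A$, define $\langle f,g\rangle=E[\omega fg]$ and $\|f\|^2=\langle f,f\rangle$. Let $f^\perp$ be the residual from projecting $f$ on $(W,\eta)$ in this inner product.

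**Assumption 3 (Nondegeneracy and strength).**

(a) $E[\chi RR'\mid\eta=t]\succeq I_k/M$ for $t$ in a fixed interval $I_0\subset[-z,z]$ of positive length.

(b) $D=W'\pi_W+\eta+\mu h/\sqrt n$, where $\mu\ge0$, $h=h^\perp$, $\|h\|=1$ and $E[Th^8]\le M$.

The unit coefficient on $\eta$ fixes the scale of $D$. The concentration parameter $\mu^2=n\|D^\perp\|^2$ is unrestricted. It counts all sources of identification, including nonnormality and heteroskedasticity of the first stage. It is small when neither the instrument nor the functional form identifies $\beta$ well.

**Assumption 4 (Selector).** $\hat\chi_i=T_i1\{\hat S_i'\hat\gamma\ge0\}$, where $\hat S_i$ is a function of $A_1,\dots,A_n$ of dimension at most $Mk$, and $\hat\gamma$ may depend on all the data. There is an indicator $B=B(A)\le T$ such that:

(a) with probability approaching one, $|\hat\chi_i-\chi_i|\le B_i$ for all $i$;

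(b) $Q\ge C+1/M$ whenever $\max(\chi,B)=1$;

(c) $K^2\int P(B=1\mid\eta=t)\,dt\to0$, with $K$ defined in (2.2).

Like the corresponding condition in CFK, this is a high-level requirement that the selector be conservative and settle down. Any nonrandom rule that satisfies (b) qualifies, with $B=0$. Remark 1 treats the updated selector of the CQIV algorithm.

### 2.4. Main Estimation Results

Let $H(t)=E[RR'/s(R,t)]$ and $\ell(t)=\Phi(t)\Phi(-t)/\phi(t)$. For an independent copy $\tilde A$ of $A$, define
$$
\kappa(A,\tilde A)=1\{|\eta|\le z\}\,\frac{R'H(\eta)^{-1}\tilde R\,\big(\Phi(\eta)-1\{\tilde\eta\le\eta\}\big)}{s(R,\eta)\,\phi(\eta)}.
$$
The function $\kappa_j=\kappa(\cdot,A_j)$ is the influence of observation $j$ on $\eta-\hat\eta$. Put
$$
\zeta=\frac1{\sqrt n}\sum_{j=1}^n\kappa_j^\perp,\qquad K=E\|\zeta\|^2,\qquad \nu^2=\mu^2+K.\tag{2.2}
$$
Lemma 1 shows that $K/k$ is bounded away from zero and that $K=\bar K+O(k)$, where
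$$
\bar K=E\|\kappa_1\|^2=\int_{-z}^zE\Big[\omega\,\frac{\|H(t)^{-1}R\|_2^2}{s(R,t)^2}\,\Big|\,\eta=t\Big]\ell(t)\,dt.\tag{2.3}
$$

**Theorem 1 (CQIV as overidentified 2SLS).** *Under Assumptions 1–4,*
$$
\hat\beta-\beta=\rho\,\frac{\langle\mu h+\zeta,\zeta\rangle}{\|\mu h+\zeta\|^2}+\frac{\sigma_nG_n}{\|\mu h+\zeta\|}
$$
*with probability approaching one. Here $\sigma_n$ is a function of $A_1,\dots,A_n$ lying between positive constants, and $G_n\to_dN(0,1)$ conditionally on $A_1,\dots,A_n$, in probability.*

For 2SLS with $K$ instruments and normal errors the same formula holds, with $h$ a unit vector and $\zeta$ a standard normal vector in $\mathbb R^K$. This is why we call $K$ the effective number of instruments.

For the next result, define
$$
\psi=\frac{u-1\{\varepsilon\le0\}}p,\qquad g_f(A_j)=\langle f,\kappa_j\rangle,\qquad \iota_f=\omega f\psi+\rho\,g_f(A),\qquad\sigma_f^2=E\iota_f^2 .
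$$
We use the weighted bootstrap with independent weights equal to 0 or 2 with equal probability, a member of the class allowed by CFK. It recomputes both stages on a random half of the sample, keeping $\hat\chi_i$ fixed.

**Theorem 2 (Thresholds).** *Suppose that Assumptions 1–4 hold and $\rho\ne0$.*

1. *Equation (1.1) holds, and $\hat\beta-\beta\to_P0$ if and only if $\mu^2/K\to\infty$.*
2. *If $\mu\to\infty$ and $K/\mu\to\lambda<\infty$, then $\{\mu(\hat\beta-\beta)-\rho\lambda\}/\sigma_h\to_dN(0,1)$. The percentile interval of nominal level $1-\alpha$ has coverage*
$$
P\big(|N(0,1)+2\rho\lambda/\sigma_h|\le\Phi^{-1}(1-\alpha/2)\big)+o(1).
$$
3. *If $K\to\infty$ and $\mu/K\to0$, that coverage tends to zero.*

### 2.5. Quantile Regression Estimation of the Control Variable

Theorems 1 and 2 depend on the sum of squares of the errors $e_i=\eta_i-\hat\eta_i$. Without trimming, this sum is dominated by ranks near zero and one. The next result linearizes the errors accurately enough there. Let $\xi_i=n^{-1}\sum_{j\ne i}\kappa(A_i,A_j)$ and $\bar k=k\log(2+z)$.

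**Theorem 3 (In-sample expansion).** *Under Assumptions 1 and 2,*
$$
\sum_{i=1}^nT_i(e_i-\xi_i)^2=o_P(1),\qquad \bar k^2\max_{i\le n}T_i|e_i|=o_P(1).
$$

## 3. Computation of a Corrected Estimator

The bias arises because $D$, which contains $e$ once $\hat\eta$ is held fixed, serves as its own instrument. The following steps use $Z$ in that role.

**Algorithm 1 (Corrected CQIV).** Using the observations with $\hat\chi_i=1$:

1. For a value $b$, let $\hat a(b)$ be the coefficient on $Z$ in a $u$-quantile regression of $Y-bD$ on $(W,\hat\eta,Z)$.
2. Reject $\beta=b$ if $|\hat a(b)|$ exceeds the bootstrap $(1-\alpha)$-quantile of $|\hat a^*(b)-\hat a(b)|$.
3. Let $\hat\pi$ be the least squares coefficient on $Z$ in the regression of $D$ on $(W,\hat\eta,Z)$. Report $\check\beta=\hat\beta+\hat a(\hat\beta)/\hat\pi$.

Put $h_Z=Z^\perp/\|Z^\perp\|$ and $\mu_Z=\mu\langle h,h_Z\rangle$.

**Theorem 4 (Validity of the correction).** *Suppose that Assumptions 1–4 hold.*

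1. *For any sequence $\mu\ge0$, the test rejects the true value with probability tending to $\alpha$.*
2. *If $\mu\to\infty$ and $|\langle h,h_Z\rangle|\ge1/M$, the test is consistent against any $b$ with $\mu|b-\beta|\to\infty$ and $|b-\beta|=O(\sqrt K/\nu)$.*
3. *If, in addition, $p$ is constant on $\{\chi=1\}$, then $\mu_Z(\check\beta-\beta)/\sigma_{h_Z}\to_dN(0,1)$, and percentile intervals based on $\check\beta$ have correct asymptotic coverage.*

No relation between $\mu$ and $K$ is required. One step suffices even when $\hat\beta$ is inconsistent.

**Remark 1 (Updating the selector).** The proof of Theorem 1 shows that the CQIV fitted values satisfy $\max_iT_i|\hat Q_i-Q_i|=o_P(\bar k^{-2})$, whatever the value of $\mu$. Suppose $|\beta s+\rho|\ge1/M$, so that $Q$ is strictly monotone in $\eta$. For fixed $\varsigma>0$, the rule $T_i1\{\hat Q_i\ge C_i+\varsigma\}$ then satisfies Assumption 4. Take $\chi=T1\{Q\ge C+\varsigma\}$ and $B=T1\{|Q-C-\varsigma|\le x_n\}$ for a suitable $x_n=o(\bar k^{-2})$.

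## 4. Illustration: The Tobit Design

Let $D=W'\pi_1+\pi_2Z+\eta$, with $\pi_2\to0$, $Z$ bounded, and $\varepsilon$ normal and independent of $A$. This is a weak-instrument version of the first simulation design of CFK. Then $h=\pm h_Z$, $\mu^2\sim n\pi_2^2\|Z^\perp\|^2$, and
$$
\bar K=\int_{-z}^zE\big[\chi\|R\|_2^2\mid\eta=t\big]\,\ell(t)\,dt,\qquad \ell(t)=|t|^{-1}+O(|t|^{-3}).
$$

*No censoring or trimming.* Under Assumption 2(b), $z^2\sim2\log n$, so
$$
K=k\log\log n+O(k).
$$

*Censoring.* Let $k$ be fixed, $C$ and the coefficients bounded, $\beta+\rho\ge1/M$, and $T\equiv1$. The rule $1\{Q\ge C+\varsigma\}$ keeps the upper tail of $\eta$ and drops the lower tail. So does the feasible rule $1\{D\ge d\}$, which satisfies Assumption 4 for large $d$. In both cases $K=\frac12k\log\log n+O(1)$.

*Fixed trimming.* If $\chi=1\{|\eta|\le z\}$ with $z$ fixed, subtracting $Eg_f^2$ over an orthonormal basis of $(W,\eta)$ gives
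$$
K=k\Big\{\int_{-z}^z\ell(t)\,dt-\frac{E\min(\eta^2,z^2)}{1-2\tau}\Big\}+O(1).
$$
At $\tau=.01$ the factor in braces is about 1.4. Trimming therefore removes the iterated logarithm, but each covariate still counts as more than one irrelevant instrument.

The requirement $\mu\to\infty$ in Theorem 4 cannot be weakened. Replacing $(\beta,\beta_W,\rho)$ by $(\beta+1,\beta_W-\pi_1,\rho-1)$ shifts the latent response by $\pi_2Z$. The two laws are contiguous when $n\pi_2^2$ is bounded, so no estimator is consistent under both.

## 5. Conclusion

In the tobit design there are three distinct thresholds. Consistent estimation is possible when $\mu^2\gg1$, CQIV is consistent when $\mu^2\gg K$, and CQIV is correctly centered when $\mu^2\gg K^2$. Algorithm 1 attains the first threshold while keeping the quantile regression first stage.

The results are asymptotic, and we have not tried to optimize the growth condition on $k$. They do not cover a distribution regression first stage, a second stage nonlinear in $\eta$, or a fixed $\tau$ without trimming.

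## Appendix A. Notation and Tools

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. For sample vectors, let $[a,b]=\sum_i\omega_ia_ib_i$ and $|a|_n^2=[a,a]$. Let $a^\dagger$ be the residual from projecting $a$ on $(W,\hat\eta)$ in this inner product. Put $X=(R',\eta)'$, $\hat X=(R',\hat\eta)'$ and
$$
m=D-W'\pi_W-\hat\eta=\frac{\mu h}{\sqrt n}+e,\qquad J=\|\mu h+\zeta\|^2,\qquad l_i=\frac{\|\hat X_i\|_2+|h_i|}{\sqrt n}+\frac{|e_i|}{\sqrt K}.
$$
Then $|m_i|\le\nu l_i$. Let $\mathcal A$ be the $\sigma$-field generated by $A_1,\dots,A_n$.

Write $v(t)=\Phi(t)\Phi(-t)$. Mills' ratio gives $\ell(t)\asymp(1+|t|)^{-1}\asymp\{\log(1/v(t))\}^{-1/2}$ and $\int_{-z}^zdt/\phi(t)\lesssim1/\tau$. For $|t'-t|\lesssim\ell(t)$, each of $\phi,v,\ell$ changes by a factor $\exp\{O(|t'-t|/\ell(t))\}$.

We use two maximal inequalities. Suppose that a class $\mathcal F$ with envelope $F$ has $L^2$ covering numbers at most $(c/x)^d$ at radius $x\|F\|_{L^2}$, $0<x\le1$, under every finitely supported measure, where $c\ge3$ is a constant. For independent $O_i$, let $\mathbb M=\sup_{f\in\mathcal F}|\sum_i\{f(O_i)-Ef(O_i)\}|$. Then (Pollard, 1990, Section 7)
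$$
E\mathbb M^2\lesssim d\sum_iEF(O_i)^2.\tag{A.1}
$$
If the $O_i$ are identically distributed and $\sup_fEf^2\le\sigma^2\le EF^2$, then (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1)
$$
E\mathbb M\lesssim\sqrt{nd\sigma^2\Lambda}+d\Lambda\sup F,\qquad\Lambda=\log\big(c\sqrt{EF^2}/\sigma\big).\tag{A.2}
$$
Our classes are built from a bounded number of half-space indicators and linear forms in dimension $O(k)$, so $d\lesssim k$.

We also use the following consequence of the subgradient inequality.

**(Cvx)** If $\Psi(\theta)$ is a subgradient of a convex function and $(\theta-\theta^*)'\Psi(\theta)>0$ on a sphere centered at $\theta^*$, then no minimizer lies outside that sphere.

## Appendix B. Proofs of Theorems 1, 2 and 4

The proofs use Lemmas 1–3, which follow them, and Theorem 3, which is proved independently in Appendix C. Throughout, $k\lesssim K\lesssim\bar k\lesssim n^{1/7}\log\log n$.

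### B.1. Proof of Theorem 1

*Step 1. Reduction to least squares.* Replacing the regressor $D$ by $m$ does not change its coefficient. Lemma 2 gives
$$
|m^\dagger|_n^2=J+O_P(\mu^2\sqrt{K/n})+o_P(\nu),\qquad[m^\dagger,e]=\langle\mu h+\zeta,\zeta\rangle+o_P(\nu).\tag{B.1}
$$
Hence $1/|m^\dagger|_n=O_P(1/\nu)$ by Lemma 1(e), while $|m|_n=O_P(\nu)$.

Orthonormalize $(W,\hat\eta,m)$ in this order, obtaining regressors $x_i$ with last coordinate $y=m^\dagger/|m^\dagger|_n$. By Lemma 2(c), the first $k$ coordinates have norm at most $O_P(1)\|\hat X_i\|_2/\sqrt n$. Also $|m_i^\dagger|$ is at most $|m_i|$ plus $|m|_n$ times that norm. Thus $\|x_i\|_2\le O_P(1)l_i$ uniformly in $i$.

Since $Q=(\beta D+W'\beta_W+\rho\hat\eta)+\rho e$, Lemma 3 applies with $d=\rho e$. Its last coordinate reads
$$
|m^\dagger|_n(\hat\beta-\beta)=[y,\rho e+\psi]+o_P(1).\tag{B.2}
$$
Moreover $\hat Q_i-Q_i=x_i'\hat\theta-\rho e_i$ with $\|\hat\theta\|_2=O_P(\sqrt K)$, so Lemma 2(d) gives the bound in Remark 1.

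*Step 2. The two terms.* By Lemma 1(e), $\langle\mu h+\zeta,\zeta\rangle/J=O_P(\sqrt K/\nu)$. By (B.1), $|m^\dagger|_n^2/J=1+O_P(\sqrt{K/n})+o_P(1/\nu)$. Because $\sqrt K\le\nu$ and $K/\sqrt n\to0$,
$$
\frac{[m^\dagger,e]}{|m^\dagger|_n^2}=\frac{\langle\mu h+\zeta,\zeta\rangle}J+o_P(1/\nu).
$$
Given $\mathcal A$, $[y,\psi]$ is a sum of independent centered terms that are uniformly $o_P(1)$. Its variance is $\sigma_n^2=u(1-u)\bar p^{-2}\sum_i\chi_iy_i^2\asymp1$. Apply Lindeberg's theorem and absorb the remainders in $G_n$. ∎

### B.2. Proof of Theorem 2

*Step 1. Consistency.* Theorem 1 and Lemma 1(e) give (1.1), and hence consistency when $\mu^2/K\to\infty$. Suppose instead that $\mu^2/K$ is bounded along a subsequence. If $\nu\to\infty$ along a further subsequence, (1.1) shows inconsistency. If $\nu$ is bounded, then $J=O_P(1)$, and the conditionally normal term in Theorem 1 prevents convergence to zero.

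*Step 2. Limit law.* In part 2, $J/\mu^2\to_P1$, $\|\zeta\|^2/\mu\to_P\lambda$ and $|y-h/\sqrt n|_n\to_P0$. So (B.2) yields
$$
\mu(\hat\beta-\beta)=\rho K/\mu+n^{-1/2}\sum_i\iota_{h,i}+o_P(1).\tag{B.3}
$$
For $f\in\{h,h_Z\}$ the two parts of $\iota_f$ are uncorrelated, so $\sigma_f\asymp1$ by Lemma 1(c). Lindeberg's condition holds because $E\chi f^4\lesssim k$ and $g_f^2\lesssim k/\tau=o(n)$.

*Step 3. Bootstrap.* Given the weights $\upsilon_i\in\{0,2\}$, the retained observations form an i.i.d. sample of size $n^*$, with $n^*/n\to_P1/2$. This sample has the same $K$ and $h$, and concentration parameter $\mu^2n^*/n$. The vectors $\hat S_i$ also depend on the discarded $A_j$, which is harmless because Lemma 3 conditions on all of $\mathcal A$. Applying (B.3) to this sample gives
$$
\mu(\hat\beta^*-\beta)=2\rho\lambda+n^{-1/2}\sum_i\iota_{h,i}+n^{-1/2}\sum_i(\upsilon_i-1)\iota_{h,i}+o_P(1).
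$$
By Markov's inequality the remainder is also negligible conditionally on the data. Conditionally, the last sum is a Rademacher sum that is asymptotically $N(0,\sigma_h^2)$. The coverage formula follows.

In part 3, $K/\nu\to\infty$. Equation (1.1) for the half sample shows that $\hat\beta^*-\beta$ has the sign of $\rho$ with probability approaching one. Both percentiles therefore fall on the same side of $\beta$. ∎

### B.3. Proof of Theorem 4

*Step 1. Expansion.* By Lemma 1(a), $Z=\|Z^\perp\|h_Z+W'c_W+c_\eta\eta$ with $\|Z^\perp\|\asymp1$ and $|c_\eta|\lesssim1$. Hence $Z^\dagger=\|Z^\perp\|h_Z^\dagger+c_\eta e^\dagger$. Now put $y=Z^\dagger/|Z^\dagger|_n$. Lemma 2 gives $|Z^\dagger|_n=\sqrt n\|Z^\perp\|(1+o_P(1))$ and $|y-h_Z/\sqrt n|_n=O_P(\sqrt{K/n})$. Therefore
$$
[y,\rho e+\psi]=n^{-1/2}\sum_i\iota_{h_Z,i}+o_P(1),\qquad[y,m]=\mu_Z+o_P(\mu)+O_P(1).
$$

Up to a linear combination of $(W,\hat\eta)$, $Q-bD$ equals $\rho e+(\beta-b)m$. Orthonormalize $(W,\hat\eta,Z)$ and apply Lemma 3 with $d_0=\rho e$ and $d_1=c\sqrt K\,m/\nu$, for any fixed $c$. Uniformly over $|b-\beta|\le c\sqrt K/\nu$,
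$$
|Z^\dagger|_n\,\hat a(b)=(\beta-b)[y,m]+n^{-1/2}\sum_i\iota_{h_Z,i}+o_P(1).\tag{B.4}
$$

*Step 2. The test.* Set $b=\beta$ and argue as in Step 3 of B.2 to obtain part 1. In part 2, both $\hat a(b)$ and $\hat a^*(b)$ equal $(\beta-b)\mu_Z(1+o_P(1))/(\sqrt n\|Z^\perp\|)$, since $\mu_Z/\sqrt n$ is the same in both samples. The critical value is thus of smaller order than the statistic.

*Step 3. The estimator.* Now $\omega=\chi$. In the orthonormal coordinates, replacing $\chi_i$ by $\hat\chi_i$ changes the Gram matrix by $O_P(\sum_iB_il_i^2)=o_P(1/K)$. It changes the cross products with $m$ by $o_P(\nu/K)$. Hence
$$
|Z^\dagger|_n\hat\pi=[y,m]+o_P(\nu/K)=\mu_Z(1+o_P(1)).
$$
By Theorem 1 and Lemma 1(e), $\hat\beta-\beta=O_P(\sqrt K/\nu)$, so (B.4) applies at $b=\hat\beta$. The terms in $[y,m]$ cancel, leaving
$$
|Z^\dagger|_n\hat\pi\,(\check\beta-\beta)=n^{-1/2}\sum_i\iota_{h_Z,i}+o_P(1).
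$$
Normality and bootstrap validity follow as in B.2. ∎

### B.4. Lemma on the Influence Kernel

**Lemma 1.** *Let $a(A)=E[\kappa(A,\tilde A)^2\mid A]$.*

(a) *The eigenvalues of $E[\omega XX']$ lie between positive constants.*

(b) *$a(A)\lesssim k\ell(\eta)/\phi(\eta)$, and each of $a$, $|\kappa|$ and $\|\kappa_j\|^2$ is $\lesssim k/\tau$.*

(c) *$Eg_f^2\lesssim\|f\|^2$ for all $f$. The reverse bound holds on a $k$-dimensional space orthogonal to $(W,\eta)$.*

(d) *$k\lesssim K\le\bar K\le K+O(k)$, and $\bar K\lesssim\bar k$.*

(e) *$\langle h,\zeta\rangle=O_P(1)$, $\|\zeta\|^2=K+O_P(\sqrt K)$, $J=\nu^2+O_P(\nu)$ and $1/J=O_P(\nu^{-2})$.*

*Proof.* (a) Let $\mathbf e$ be the first unit vector, so that $R'\mathbf e=1$. By Assumption 3(a),
$$
E\omega(R'b+c\eta)^2\gtrsim\int_{I_0}\|b+ct\mathbf e\|_2^2\,dt\gtrsim\|b\|_2^2+c^2.
$$
The upper bound follows from $E[XX']=I$.

(b) We have $a(A)=1\{|\eta|\le z\}\|H(\eta)^{-1}R\|_2^2\,v(\eta)/\{s(R,\eta)\phi(\eta)\}^2$ and $|\kappa|\lesssim1\{|\eta|\le z\}k/\phi(\eta)$. Integrating over $R$ first gives $\|\kappa_j\|^2\lesssim\|R_j\|_2^2\int_{-z}^zdt/\phi(t)$. The bounds follow, as does (2.3).

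(c) Put $b_f(t)=1\{|t|\le z\}H(t)^{-1}E[\omega fR/s\mid\eta=t]$, and let $\mathsf B_f$ be an antiderivative of $b_f$. Then
$$
g_f(A)=R'\{\mathsf B_f(\eta)-E\mathsf B_f(\eta)\}.
$$
The Gaussian Poincaré inequality and Bessel's inequality give
$$
Eg_f^2=\operatorname{tr}\operatorname{Var}\mathsf B_f(\eta)\le E\|b_f(\eta)\|_2^2\lesssim\|f\|^2.
$$

For the reverse bound, let $b:\mathbb R\to\mathbb R^k$ vanish off $I_0$ and be constant on each half of $I_0$. With $\Omega(t)=E[\omega RR'\mid\eta=t]$, set $f=s(R,\eta)R'\Omega(\eta)^{-1}H(\eta)b(\eta)$. Then $b_f=b$ and $\|f\|^2\lesssim\int\|b\|_2^2$. In each coordinate, the variance of $\mathsf B_f(\eta)$ is a fixed positive definite form in two variables, so $Eg_f^2\gtrsim\int\|b\|_2^2$. These $f$ form a space of dimension $2k$, and orthogonality to $(W,\eta)$ imposes $k$ constraints.

(d) The difference $\bar K-K$ is the sum of $Eg_f^2$ over an orthonormal basis of $(W,\eta)$. Also $K$ is at least the same sum over an orthonormal basis of the space in (c). The last bound follows from (2.3).

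(e) The covariance operator $\Sigma$ of $\kappa_1^\perp$ has trace $K$ and, by (c), bounded norm. Thus $\langle h,\zeta\rangle=O_P(1)$ and
$$
\operatorname{Var}\|\zeta\|^2\le2\operatorname{tr}\Sigma^2+E\|\kappa_1\|^4/n\lesssim K.
$$
This proves the first three claims, and the fourth when $\nu\to\infty$. Along subsequences with bounded $\nu$, take a unit $f$ in the space in (c). Then $J\ge(\mu\langle f,h\rangle+\langle f,\zeta\rangle)^2$. By (b), (c) and Lindeberg's theorem, $\langle f,\zeta\rangle$ is asymptotically normal with variance bounded away from zero. So $1/J=O_P(1)$. ∎

### B.5. Lemma on Sample Moments

**Lemma 2.** *Let $f,\tilde f\in\{h,h_Z\}$.*

(a) *$|e|_n^2=O_P(K)$ and $|e^\dagger|_n^2=\|\zeta\|^2+o_P(\sqrt K)$.*

(b) *$[f,e]/\sqrt n=\langle f,\zeta\rangle+o_P(1)$, $[f,\tilde f]/n=\langle f,\tilde f\rangle+O_P(\sqrt{k/n})$ and $|f-f^\dagger|_n=O_P(\sqrt K)$.*

(c) *$n^{-1}\sum_i\omega_i\hat X_i\hat X_i'=E[\omega XX']+O_P(K/\sqrt n)$ in operator norm.*

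(d) *$\bar k^2\sqrt K\max_iT_il_i=o_P(1)$ and $K\sum_iB_il_i^2=o_P(1)$.*

*Proof.* Write $\kappa_{ij}=\kappa(A_i,A_j)$, $\bar\zeta=n^{-1/2}\sum_j\kappa_j$ and $\varpi=k/(n\tau)$. Note that $k\varpi\to0$.

*Step 1. The sum of squares.* We have
$$
|\xi|_n^2=n^{-2}\sum_i\sum_{j,j'\ne i}\omega_i\kappa_{ij}\kappa_{ij'}.
$$
Replacing each summand by $\langle\kappa_j,\kappa_{j'}\rangle$ gives $\|\bar\zeta\|^2+O_P(K/n)$.

The replacement errors with $j\ne j'$ have mean zero in each of their three arguments. Their contribution has variance $\lesssim E[\omega a^2]/n\lesssim\varpi K$. The errors with $j=j'$ form a centered U-statistic with variance $\lesssim E[\omega a^2]/n+E[\omega_1\kappa_{12}^4]/n^2\lesssim\varpi K$.

Theorem 3 gives $|e-\xi|_n=o_P(1)$, so
$$
|e|_n^2=\|\bar\zeta\|^2+o_P(\sqrt K)=O_P(K).\tag{B.5}
$$
Claim (c) follows from (B.5) and $E\|X\|_2^4\lesssim k^2$.

*Step 2. Linear terms.* For any $f$ of unit norm,
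$$
\frac{[f,\xi]}{\sqrt n}-\frac{n-1}n\langle f,\bar\zeta\rangle=n^{-3/2}\sum_{i\ne j}\{\omega_if_i\kappa_{ij}-g_f(A_j)\}.
$$
The right side is a degenerate U-statistic with second moment $\lesssim E[\omega f^2a]/n\lesssim\varpi$. This gives the first claim in (b).

Let $U$ be the population orthonormalization of $(W,\eta)$, and let $\hat U$ be the same linear map applied to $(W,\hat\eta)$. Sum the last bound over the $k$ coordinates of $U$. Replacing $\xi$ by $e$ costs $o_P(1)$, and replacing $U$ by $\hat U$ costs $O(|e|_n^2/\sqrt n)$. Thus
$$
\big\|[\hat U,e]/\sqrt n-\langle U,\bar\zeta\rangle\big\|_2=o_P(1).
$$
By (c), $|e-e^\dagger|_n^2=\|\langle U,\bar\zeta\rangle\|_2^2+o_P(\sqrt K)$. Subtracting from (B.5) proves (a).

For $f\in\{h,h_Z\}$ we have $E\chi f^4\lesssim k$, since $h_Z$ is a linear form in $X$ whose coefficient vector has bounded norm. Chebyshev's inequality gives the second claim in (b). As $\langle U,f\rangle=0$, it also gives $\|[U,f]\|_2=O_P(\sqrt{nk})$. Hence $\|[\hat U,f]\|_2=O_P(\sqrt{nK})$, and the third claim follows from (c).

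*Step 3. Claim (d).* We have $\|\hat X_i\|_2^2\lesssim k+\log n$ and $\max_iT_i|h_i|=O_P(n^{1/8})$. The first assertion follows from Theorem 3 and $\bar k\lesssim n^{1/7}\log\log n$, because $3/7<1/2$ and $5/14<3/8$.

For the second, put $b_n=\int P(B=1\mid\eta=t)\,dt=o(K^{-2})$. Then
$$
E[B\|X\|_2^2]\lesssim kb_n,\qquad E[Bh^2]\lesssim b_n^{3/4},\qquad E\sum_iB_i\xi_i^2\le E[Ba]\lesssim kb_n.
$$
Theorem 3 gives $\sum_iB_ie_i^2=o_P(1)$, and Markov's inequality completes the proof. ∎

### B.6. Lemma on the Second Stage

**Lemma 3.** *Let $x_i\in\mathbb R^{k+1}$, $d_{0i}$ and $d_{1i}$ be $\mathcal A$-measurable, with $\sum_i\omega_ix_ix_i'=I$. Suppose that, uniformly in $i$ and for $j=0,1$,*
$$
\|x_i\|_2+|d_{ji}|/\sqrt K\le O_P(1)\,l_i,\qquad|d_j|_n=O_P(\sqrt K).
$$
*For $d=d_0+td_1$, let $\hat\theta$ be any $u$-quantile regression coefficient of $Y-Q+d$ on $x$ over $\{\hat\chi_i=1\}$. Then, uniformly in $|t|\le1$,*
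$$
\|\hat\theta-[x,d+\psi]\|_2=o_P(1).
$$

*Proof.* Put $\theta^*=[x,d+\psi]$, whose norm is $O_P(\sqrt K)$, and $\bar\chi=\max(\chi,B)$. Fix $c$ and consider $\|\theta\|_2\le c\sqrt K$. Let $r_i=x_i'\theta-d_i$.

By Lemma 2(d), $\max_iT_i|r_i|\le\bar r$ for an $\mathcal A$-measurable $\bar r=o_P(K^{-2})$. Moreover $\sum_i\bar\chi_ir_i^2=O_P(K)$, and $\sum_i\bar\chi_ix_ix_i'$ has operator norm $O_P(1)$.

On the events that $\bar r<1/M$ and that Assumption 4(a) holds, censoring does not affect the indicators $1\{Y_i-Q_i\le r_i\}$ of selected observations. A subgradient of the criterion is therefore
$$
\Psi(\theta)=\sum_i\hat\chi_ix_i(1\{\varepsilon_i\le r_i\}-u)=\Psi_1+\Psi_2+\Psi_3.
$$
With $F_i$ the conditional distribution function of $\varepsilon_i$, the three terms are
$$
\begin{aligned}
\Psi_1&=\textstyle\sum_i\hat\chi_ip_ix_i(r_i-\psi_i),\\
\Psi_2&=\textstyle\sum_i\hat\chi_ix_i\{F_i(r_i)-u-p_ir_i\},\\
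\Psi_3&=\textstyle\sum_i\hat\chi_ix_i\big(1\{\varepsilon_i\le r_i\}-1\{\varepsilon_i\le0\}-F_i(r_i)+u\big).
\end{aligned}
$$

The Lipschitz condition and Cauchy–Schwarz give $\|\Psi_2\|_2=O_P(\bar r\sqrt K)=o_P(1)$.

For $\Psi_3$, write $\hat\chi_i=\bar\chi_i1\{\hat S_i'\hat\gamma\ge0\}$ and take the supremum over $(\gamma,\theta,t)$. Apply (A.1) conditionally on $\mathcal A$, with envelope $\bar\chi_i\|x_i\|_21\{|\varepsilon_i|\le\bar r\}$. This gives $\sup\|\Psi_3\|_2^2=O_P(k^2\bar r)=o_P(1)$.

Finally, replace $\hat\chi_i$ by $\chi_i$ in $\Psi_1$. The squared error is $O_P(K\sum_iB_i\|x_i\|_2^2)=o_P(1)$, by Cauchy–Schwarz for the terms in $r_i$ and by (A.1) for the terms in $\psi_i$.

Thus $\Psi(\theta)=\bar p(\theta-\theta^*)+o_P(1)$ uniformly. Since $c$ is arbitrary, (Cvx) completes the proof. ∎

## Appendix C. Proof of Theorem 3

For $|t|\le z$, define the following functions of $t$:
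$$
N=nv,\qquad L=\log N,\qquad\epsilon=kLN^{-1/2},\qquad\delta=k^{3/2}L^3N^{-3/4}.
$$
Since $k^7\lesssim N$, we have $\epsilon\to0$ and $\epsilon^2\lesssim\delta=o(\epsilon)$, uniformly in $t$.

Cut $[-z,z]$ into blocks at zero and at the points where $\Phi(-|t|)=2^j\tau$. On each block, $N,L,\phi$ and $\ell$ are constant up to bounded factors, and the length of the block is $\lesssim\ell$. There are at most two blocks for each $j$, and on them $N\asymp2^jn\tau$. Hence the sum of $L^{-2}$ over blocks tends to zero. By Markov's inequality, a bound in expectation for each block, multiplied by $L^2$, holds for all blocks simultaneously with probability approaching one.

*Step 1. Empirical process bounds.* Let
$$
S(t)=\sum_iR_i(\Phi(t)-1\{\eta_i\le t\}),\qquad\Gamma(b)=\sum_i\big(R_i1\{D_i\le R_i'b\}-E[R1\{D\le R'b\}]\big).
$$
On a block, $|\Phi(t)-1\{\eta\le t\}|$ has an envelope with second moment $\lesssim v$. Applying (A.1) to each coordinate, with $d\lesssim1$, gives $E\sup\|S\|_2^2\lesssim kN$.

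Next fix $c_1$, and consider all $\theta$ with $\sup_r|r'\theta|\le c_1\ell\epsilon$, where $r$ ranges over the support of $R$. The indicators in $\Gamma(q(t)+\theta)$ and $\Gamma(q(t))$ agree unless $|\eta-t|\le Mc_1\ell\epsilon$. So (A.2) applies on each block with $\sigma^2\asymp v\epsilon$, $\sup F\lesssim\sqrt k$ and $EF^2\asymp kv$. The resulting bound is $\sqrt{kN\epsilon L}+k^{3/2}L\lesssim kN^{1/4}L$.

With probability approaching one, therefore, for all such $t$ and $\theta$,
$$
\|S(t)\|_2\lesssim L\sqrt{kN},\qquad\|\Gamma(q(t)+\theta)-\Gamma(q(t))\|_2\lesssim kN^{1/4}L^3.\tag{C.1}
$$
Also $S(t)=\Phi(t)\sum_i(R_i-ER)-\Gamma(q(t))$, and $\|\sum_i(R_i-ER)\|_2\le\sqrt{nk}\log(n\tau)$ with probability approaching one. Consequently,
$$
\|S(t')-S(t)\|_2\lesssim kN^{1/4}L^3\quad\text{whenever }|t'-t|\le c_1\ell\epsilon/M.\tag{C.2}
$$
We work on these events. The constant $c_1$ is chosen large relative to the constant in the first bound of (C.1), which does not depend on it.

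*Step 2. The quantile regression process.* Put
$$
\theta^*(t)=\frac{H(t)^{-1}S(t)}{n\phi(t)},\qquad\bar\xi(r,t)=\frac{r'\theta^*(t)}{s(r,t)}.
$$
By (C.1), $\|\theta^*\|_2\lesssim\ell\epsilon/\sqrt k$ and $|\bar\xi|\lesssim\ell\epsilon$.

Let $t_r(b)$ solve $r'q(t_r)=r'b$. For $|r'\theta|\lesssim\ell\epsilon$, Assumption 1(b) gives
$$
t_r(q(t)+\theta)=t+\frac{r'\theta}{s(r,t)}+O\big((r'\theta)^2\big),
$$
and hence
$$
\Phi(t_r(q(t)+\theta))-\Phi(t)=\phi(t)\Big\{\frac{r'\theta}{s(r,t)}+O(\epsilon|r'\theta|)\Big\}.
$$
A subgradient of the first-stage criterion at $q(t)+\theta$ is
$$
-S(t)+\Gamma(q(t)+\theta)-\Gamma(q(t))+nE\big[R\{\Phi(t_R(q(t)+\theta))-\Phi(t)\}\big].
$$
For $\|\theta-\theta^*\|_2\le\ell\epsilon/\sqrt k$, Bessel's inequality bounds the remainder in the last term by a multiple of $n\phi\epsilon\|\theta\|_2\lesssim k^{3/2}L^2$. The subgradient therefore equals
$$
n\phi H(\theta-\theta^*)+O(kN^{1/4}L^3).
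$$
By (Cvx), $\|\hat q-q-\theta^*\|_2\lesssim\ell\delta/\sqrt k$. It follows that, uniformly in $r$ and $|t|\le z$,
$$
t_r(\hat q(t))=t+\bar\xi(r,t)+O(\ell\delta).\tag{C.3}
$$
The functions $H^{-1}$ and $1/s$ are Lipschitz in $t$. Together with (C.2), this gives
$$
|\bar\xi(r,t')-\bar\xi(r,t)|\lesssim\ell\delta+\ell\epsilon^2\lesssim\ell\delta\quad\text{for }t'\in[-z,z],\ |t'-t|\le c_1\ell\epsilon/M.\tag{C.4}
$$

*Step 3. Inversion.* This step does not require monotonicity of the fitted quantiles. Choose $c_2$ so that $|\bar\xi(r,t)|$ and $|t_r(\hat q(t))-t|$ are at most $c_2\ell\epsilon/3$. For large $n$ this choice does not depend on $c_1$, and we take $c_1\ge Mc_2$. Let $\Delta=c_2\sup_{|t|\le z}\ell\epsilon$. Comparing blocks shows that $\Delta\lesssim\ell(z)\epsilon(z)$.

The indicator in (2.1) is $1\{t_{R_i}(\hat q(t))\le\eta_i\}$. Put $\bar\xi_i=\bar\xi(R_i,\eta_i)$ if $|\eta_i|\le z$ and $\bar\xi_i=0$ otherwise. Put $w_i=\operatorname{sign}(\eta_i)(|\eta_i|-z)_+$. There are three cases.

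1. Suppose $|\eta_i|\le z-\Delta$. Outside the window $|t-\eta_i|\le c_2\ell(\eta_i)\epsilon(\eta_i)$, the indicator equals $1\{t\le\eta_i\}$. Inside it, (C.3) and (C.4) show that it equals $1\{t\le\eta_i-\bar\xi_i\}$, except within $O(\ell\delta)$ of $\eta_i-\bar\xi_i$. Since $\tau+\int_{-z}^x\phi=\Phi(x)$, we obtain $|e_i-\bar\xi_i|\lesssim\ell(\eta_i)\delta(\eta_i)$.
2. Suppose $|\eta_i|>z+\Delta$. The indicator is constant in $t$, so $e_i=w_i$.
3. Otherwise, the indicator lies between $1\{t\le\eta_i-\Delta\}$ and $1\{t\le\eta_i+\Delta\}$, so $|e_i-w_i-\bar\xi_i|\le2\Delta$. There are $O_P(N(z)\epsilon(z))$ such observations.

Each block contains $O(N)$ observations in expectation. Therefore
$$
\sum_i(e_i-w_i-\bar\xi_i)^2=O_P\Big(\sum_{\text{blocks}}N\delta^2+N(z)\epsilon(z)^3\Big)=O_P\Big(\frac{k^3\log^6(n\tau)}{\sqrt{n\tau}}\Big)=o_P(1).
$$
The bracketing in case 3 holds for every $i$. Hence $\max_i|e_i-w_i|\le\Delta$, and $\bar k^2\Delta\lesssim k^3\log(n\tau)/\sqrt{n\tau}\to0$.

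*Step 4. Own observations and clipping.* We have $\bar\xi_i-\xi_i=\kappa(A_i,A_i)/n$, so
$$
E\sum_i(\bar\xi_i-\xi_i)^2\lesssim\frac{k^2}n\int_{-z}^z\frac{dt}{\phi(t)}\lesssim\frac{k^2}{n\tau}\to0.
$$
It remains to remove $w_i$. Under Assumption 2(a), $T_iw_i=0$. Under Assumption 2(b), $z^2\sim2\log n$ and $P(|w_i|>x)\le2\tau e^{-zx}$. Hence $E\sum_iw_i^2\lesssim n\tau/z^2\to0$ and $\max_i|w_i|=O_P(z^{-1}\log z)$. In this case $\bar k^2\lesssim z^{4/7}\log^2z$, so $\bar k^2\max_i|w_i|=o_P(1)$. ∎

## References

Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Belloni, A., V. Chernozhukov, D. Chetverikov and I. Fernández-Val (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* 213.

Berthet, P. and J.-C. Fort (2020). Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817.

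Breitung, J., A. Mayer and D. Wied (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. *Econometrics Journal* 27.

Cattaneo, M., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

Chao, J. and N. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* 33.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Chernozhukov, V., I. Fernández-Val and A. Kowalski (2015). Quantile regression with censoring and endogeneity. *Journal of Econometrics* 186. arXiv:1104.4580.

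Chernozhukov, V., I. Fernández-Val, W. Newey, S. Stouli and F. Vella (2020). Semiparametric estimation of structural functions in nonseparable triangular models. *Quantitative Economics* 11.

Chernozhukov, V. and C. Hansen (2008). Instrumental variable quantile regression: a robust inference approach. *Journal of Econometrics* 142.

Cherodian, R. and G. Tchuente (2026). Distributional instruments: identification and estimation with quantile least squares. arXiv:2601.16865.

de Wet, T. and J. Venter (1972). Asymptotic distributions of certain test criteria of normality. *South African Statistical Journal* 6.

Frazier, D., E. Renault, L. Zhang and X. Zhao (2021). Weak identification in discrete choice models. arXiv:2011.06753.

Guo, Z. and D. Small (2016). Control function instrumental variable estimation of nonlinear causal effect models. *Journal of Machine Learning Research* 17.

Han, S. (2020). Nonparametric estimation of triangular simultaneous equations models under weak identification. *Quantitative Economics* 11.

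Pollard, D. (1990). *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics.

Staiger, D. and J. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.
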